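\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsthm,amsfonts,amsmath,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tilO}{\widetilde{O}}
\newcommand{\tilOm}{\widetilde{\Omega}}
\newcommand{\tilT}{\widetilde{\Theta}}
\newcommand{\FQ}{\mathsf{FQ}}
\newcommand{\NQ}{\mathsf{NQ}}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\polylog}{polylog}

\title{Universally Optimal Weighted All-Pairs Shortest Paths\\ in a Hybrid Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
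\maketitle

\begin{abstract}
In the hybrid network model of Augustine, Hinnenthal, Kuhn, Scheideler and Schneider, a node can exchange any amount of data with its neighbors in a graph $G$, and $O(\log n)$ short messages per round with arbitrary nodes. The weighted all-pairs shortest paths problem (APSP) takes $\tilT(\sqrt n)$ rounds on the worst graph. We determine its complexity, up to polylogarithmic factors, on \emph{every} connected undirected graph. Weights are polynomially bounded positive integers and local computation is unrestricted.

The answer is a parameter $\FQ(G)\le\lceil\sqrt n\rceil$ that we call \emph{fan quality}. It compares the number of disjoint paths that lead to a node set with the size of the neighborhood of that set. We give one deterministic algorithm that computes exact distances in $\tilO(\FQ(G))$ rounds without prior knowledge of $G$. We also show that every randomized algorithm needs $\tilOm(\FQ(G))$ rounds for worst-case weights up to $3n^2$, even if it is designed for $G$. If the placement of identifiers is part of the input, this lower bound extends to every constant approximation factor below $3$, and it fails for the factor $3$.
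\end{abstract}

\section{Introduction}

Many networks offer their nodes two ways to communicate: fast links to nearby devices, and a slow shared infrastructure that reaches everyone. Augustine et al.~\cite{AHKSS20} modeled such networks and asked how much the slow global mode helps in computing shortest paths. For APSP they proved a lower bound of $\tilOm(\sqrt n)$ rounds, which Kuhn and Schneider~\cite{KS20} matched with a randomized exact algorithm.\footnote{The notations $\tilO$, $\tilOm$ and $\tilT$ suppress factors of $\polylog n$. Logarithms have base 2.}

This answers the question only for the worst network, which contains a long bare path. One would like to know how long APSP takes on a \emph{given} network, and whether a single algorithm attains this time on all networks. Such an algorithm is called \emph{universally optimal}~\cite{GKP98,HWZ21}. Chang, Hecht, Leitersdorf and Schneider~\cite{CHLS24} obtained universally optimal algorithms for weighted APSP in two cases: for graphs with $\tilO(n)$ edges, and for the approximation factor $O(\log n/\log\log n)$. In this paper we obtain one for exact distances on all graphs.

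We recall the model in Section~\ref{sec:model}, describe the results in Section~\ref{sec:contributions}, and discuss earlier work in Section~\ref{sec:related}.

\subsection{Hybrid Communication Model}\label{sec:model}

The local network is a connected undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges and hop diameter $D$, where $n$ is sufficiently large. Its weights are $w:E\to\{1,\dots,W\}$, with $W$ polynomial in $n$. The identifiers are $1,\dots,n$. A node initially knows $n$, $W$, its own and its neighbors' identifiers, and the weights of its edges. A \emph{word} has $O(\log n)$ bits.

In each synchronous round, neighbors in $G$ may exchange any amount of data. In addition, each node may send and receive $\Theta(\log n)$ words over the \emph{global network}, which joins all pairs of nodes. Local computation is free. This is the setting $\lambda=\infty$, $\gamma=\Theta(\log n)$ of~\cite{AHKSS20}.

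\subsection{Contributions}\label{sec:contributions}

Table~\ref{tab:results} lists our results next to the previous ones. The \emph{neighborhood quality} $\NQ_k$ of~\cite{CHLS24} is the smallest $t$ such that every ball of radius $t$ has at least $k/t$ nodes, or $D$ if that is smaller.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Approximation & Rounds & Type & Reference\\
\midrule
exact & $\tilO(\sqrt n)$ & randomized & \cite{KS20}\\
exact & $\tilO(\NQ_m)$ & deterministic & \cite{CHLS24}\\
$3$ & $\tilO(n^{1/4}\NQ_n^{1/2})$ & randomized & \cite{CHLS24}\\
$O(\log n/\log\log n)$ & $\tilO(\NQ_n)$ & deterministic & \cite{CHLS24}\\
polynomial$^\dagger$ & $\tilOm(\NQ_n)$ & lower bound on every graph & \cite{CHLS24}\\
\midrule
exact & $\tilO(\FQ)$ & deterministic & Theorem~\ref{thm:upper}\\
exact & $\tilOm(\FQ)$ & lower bound on every graph & Theorem~\ref{thm:lower}\\
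constant below $3^\dagger$ & $\tilOm(\FQ)$ & lower bound on every graph & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Weighted APSP. Lower bounds are for worst-case weights. In the rows marked $\dagger$, the placement of identifiers is part of the input.}
\label{tab:results}
\end{table}

\paragraph{The Complexity on Every Graph.}
We define the fan quality $\FQ=\FQ(G)$ and show that exact weighted APSP on $G$ takes $\tilT(\FQ)$ rounds. Ball sizes alone do not determine this quantity. Among graphs with $\NQ_n=\Theta(n^{1/4})$ and $D=\Theta(\sqrt n)$, it takes every order of magnitude from $n^{1/4}$ to $\sqrt n$ (Proposition~\ref{prop:FQ}).

\paragraph{Upper Bound.}
Our algorithm matches the previous exact bounds on all graphs, up to polylogarithmic factors. On some graphs it improves them from $\tilO(\sqrt n)$ to $\tilO(n^{1/4})$. As far as we know, it is also the first deterministic exact algorithm that takes $\tilO(\sqrt n)$ rounds on all graphs. It relies on large local messages and on exponential local computation.

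\paragraph{Lower Bound.}
On no graph does randomness or advance knowledge of the topology save more than a polylogarithmic factor. If identifiers are part of the input, the same is true of a constant approximation factor below $3$. The adversary chooses the weights, so we claim no optimality for unweighted APSP.

\subsection{Related Work}\label{sec:related}

The worst-case algorithms of~\cite{AHKSS20,KS20} use randomly sampled skeleton graphs. Anagnostides and Gouleakis~\cite{AG21} gave deterministic approximations in $\tilO(\sqrt n)$ rounds. The closest work is~\cite{CHLS24}. We use its notion of universal optimality, its broadcast algorithm, and its idea of pooling the global capacity of a cluster.

Censor-Hillel, Leitersdorf and Polosukhin~\cite{CLP21} compute distances by grouping nodes into tiers according to their degree and serving the tiers from the top down. Section~\ref{sec:deliver} follows this order, with tiers defined by connectivity. Computing shortest paths along a separator hierarchy is classical (see, e.g.,~\cite{Coh96}). So are distance preservers~\cite{CE06} and the merging of sparse connectivity certificates~\cite{NI92,EGIN97}. Our task is to do all of this with only as much communication as the lower bound forces on each cluster.

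The counting argument in our lower bound is a version for node sets of the bottleneck lemma of~\cite{AHKSS20}. Kuhn and Schneider~\cite{KS22} use such a version, and they encode bits in the edges of a bipartite graph, for networks that they construct. We must find this structure inside an arbitrary network. For this we use packing theorems of Censor-Hillel, Ghaffari and Kuhn~\cite{CGK14} and of Cheriyan and Salavatipour~\cite{CS07}, together with the layering technique of~\cite{CGK14}.

\section{Overview}

This section states the results and explains the ideas behind them. The published results used in the proofs are stated in Appendix~\ref{apx:facts}.

\subsection{Preliminaries and Problem Definitions}

We write $d_F$ for the weighted distance in a graph $F$, and $\hop$ for the unweighted distance in $G$. The set $B_t(S)$ consists of the nodes within $t$ hops of $S$ in $G$. In APSP, every node $u$ must output $d_G(u,v)$ for the identifier of every node $v$. In $\alpha$-approximate APSP it must output a value between $d_G(u,v)$ and $\alpha\, d_G(u,v)$.

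Number all pairs of identifiers, and compare paths of equal weight by the sum of $2^j$ over the numbers $j$ of their edges. Then shortest paths are unique in every subgraph, and their subpaths are shortest.

A \emph{fan} from $v$ to $S$ is a set of paths from $v$ to $S\setminus\{v\}$ that pairwise share only $v$. Let $\kappa_F(v,S)$ be the largest size of such a fan in $F$. By Menger's theorem, it equals the smallest size of a node set $X\not\ni v$ that meets all paths from $v$ to $S\setminus\{v\}$. ``Disjoint'' always means node-disjoint.

\begin{observation}\label{obs:last}
Consider paths in $F$ from nodes of $S\setminus\{v\}$ to $v$, any two of which agree from every common node onward (for example, shortest paths). They have at most $\kappa_F(v,S)$ different last edges.
\end{observation}

Indeed, choosing one path for each last edge gives a fan.

\subsection{Fan Quality}

By Observation~\ref{obs:last}, the distances from $S$ to all nodes can be described by $\kappa_G(v,S)$ edges for each node $v$. In $t$ rounds, $S$ can learn about distant edges only from the $\tilO(t\,|B_t(S)|)$ words that the global network delivers to $B_t(S)$. This suggests the following definition.

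\begin{definition}
The \emph{fan quality} $\FQ(G)$ is the smallest integer $t\ge1$ such that
\begin{equation}\label{eq:FQ}
\sum_{v\notin B_t(S)}\kappa_G(v,S)\;\le\; t\cdot|B_t(S)|\qquad\text{for all }S\subseteq V.
\end{equation}
\end{definition}

The left side does not increase with $t$ and the right side does not decrease. Hence \eqref{eq:FQ} holds for all $t\ge\FQ$.

For $1\le j\le q$, let $G_{q,j}$ be a row of $q$ cliques with $q$ nodes each, where for every $a\le j$ the $a$-th nodes of consecutive cliques are adjacent. Appendix~\ref{apx:FQ} proves the following.

\begin{proposition}\label{prop:FQ}
Every connected graph satisfies $\NQ_n-1\le\FQ\le\min(\lceil\sqrt n\rceil,\NQ_{2m})\le D$. The graph $G_{q,j}$ has $\NQ_n=\Theta(n^{1/4})$, $\NQ_m=\Theta(\sqrt n)$ and $\FQ=\Theta(\sqrt j\, n^{1/4})$.
\end{proposition}

\subsection{Upper Bound for Exact APSP}

We cut $G$ into clusters of diameter $\tilO(\FQ)$ and treat each cluster as one machine. By \eqref{eq:FQ}, the machine of a cluster $S$ can spend about $\kappa_G(v,S)$ words on each distant node $v$. This suffices to receive its answer. In general no machine can receive the graph, and the budgets of different machines may be far apart. The algorithm has four steps.

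First, we discard edges that matter only to nearby nodes. In the remaining graph $H$, the same budget covers nearby nodes as well (Section~\ref{sec:machines}).

Second, we split $H$ recursively by minimum balanced separators. A machine finds such a separator from a partial view, in which it sees more edges at better connected nodes. This also assigns a \emph{level} to each node. Nodes of level at least $b$ cannot be separated by fewer than $b$ nodes, so a machine that owns one of them can spend $b$ words on each of them (Section~\ref{sec:separators}).

Third, we compute the shortest paths that start at each separator. Since the separator is minimum, the fan from a node to it is at most four times the level of that node. The union of these paths therefore fits on one suitably chosen machine (Section~\ref{sec:collect}).

Fourth, we deliver the distances. The machine that holds the paths cannot send every other machine its own answer. We therefore serve the well connected machines first. They pass their answers to their neighbors over local edges, and the remaining work is divided by target node (Section~\ref{sec:deliver}).

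\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that solves APSP exactly in $\tilO(\FQ(G))$ rounds on every connected undirected graph $G$ with polynomially bounded positive integer weights. It needs no prior knowledge of $G$ or of $\FQ(G)$.
\end{theorem}

\subsection{Lower Bound for APSP}

Suppose that $S$ violates \eqref{eq:FQ}. A single fan can carry one bit per path to $S$, but the fans of different nodes cross, and one weight function must serve them all. We replace them by disjoint forests rooted in $S$, together with many distant nodes that are each adjacent to all the forests. This loses only a polylogarithmic factor. We make the forests light and store one bit in each edge between a distant node and a forest. The nodes of $S$ then have to learn all these bits.

\begin{theorem}\label{thm:lower}
Let $G$ be connected and let $W\ge3n^2$. Every algorithm that solves APSP on $G$ with probability at least $2/3$ for each weight function needs at least $\lfloor\FQ(G)/\log^{15}n\rfloor$ rounds in the worst case. This holds even if all nodes know $G$ and the placement of all identifiers. For every constant $\alpha<3$, the same bound holds for $\alpha$-approximate APSP if the nodes know $G$ but the placement of identifiers is part of the input.
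\end{theorem}

The constant $3$ is best possible. On $G_{q,q}$ we have $\FQ=\Theta(\sqrt n)$, whereas a $3$-approximation takes $\tilO(n^{1/4}\NQ_n^{1/2})=\tilO(n^{3/8})$ rounds~\cite[Theorem 8]{CHLS24}.

\section{Machines and Their Budgets}\label{sec:machines}

In Sections~\ref{sec:machines} and~\ref{sec:upper}, the integer $t\le2\lceil\sqrt n\rceil$ is a guess for $\FQ$. A guess that is too small may be rejected, but it never leads to a wrong output. To \emph{publish} data means to make it known to all nodes. By Fact~\ref{fct:broadcast} and Proposition~\ref{prop:FQ}, publishing $\tilO(n)$ words takes $\tilO(\FQ)$ rounds, whatever the guess.

\subsection{Simulating Machines}

Apply Fact~\ref{fct:decomposition} to the graph that joins all nodes at most $6t+8$ hops apart. In $\tilO(t)$ rounds this partitions $V$ into clusters $S_1,\dots,S_k$, such that any two nodes of a cluster are $\tilO(t)$ hops apart. Clusters of the same color are more than $6t+8$ hops apart. So each node lies in $O(\log n)$ of the sets $B_{3t+4}(S_i)$. We publish these sets and the clusters.

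\emph{Machine} $i$ is simulated by the smallest node of $S_i$. It \emph{owns} the nodes of $S_i$ and has \emph{capacity}
\[ M_i:=t\cdot|B_{3t+4}(S_i)|. \]
We reject the guess if some $M_i$ is below $n/2$. This does not happen for $t\ge\FQ$, because \eqref{eq:FQ} gives $n\le(t+1)|B_t(S_i)|$. Since $\sum_iM_i=O(tn\log n)$, we now have $k=O(t\log n)$ and thus $k^2=\tilO(n)$.

In a \emph{superstep}, each machine $i$ may send and receive $\tilO(M_i)$ words, with arbitrary partners. Machines whose clusters are joined by an edge of $G$ may also exchange any amount of data. Finally, the machines may publish $\tilO(n)$ words in total. The polylogarithmic factors are fixed large enough for the subroutines below.

\begin{lemma}\label{lem:superstep}
A superstep can be simulated deterministically in $\tilO(t+\FQ)$ rounds. If a machine would send or receive too many words, all nodes detect this in the same time.
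\end{lemma}

\begin{proof}
Exchanges between adjacent clusters take $\tilO(t)$ rounds on local edges. For the other messages, publish the $k\times k$ matrix of their lengths. This reveals any overload.

If there is none, divide the outgoing words of machine $i$ evenly among the nodes of $B_{3t+4}(S_i)$, and do the same with its incoming words. The pairs of sending and receiving nodes form a bipartite multigraph of maximum degree $\tilO(t)$ that all nodes know. They compute the same proper edge coloring with $\tilO(t)$ colors and send one color class per round. Moving the words between a machine and these nodes takes $\tilO(t)$ rounds on local edges.
\end{proof}

To send one message to a publicly known set of machines, we forward it along a binary tree on that set. This takes $O(\log n)$ supersteps, and each machine involved handles $O(1)$ copies.

\subsection{Removing Edges of Local Interest}

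Let $\Delta=\tilO(t)$ be a known bound on the hop distance between two nodes of any set $B_{t+3}(S_i)$, and let $r:=\Delta+t+1$. For a node $v$, let $Z_v$ be the set of nodes exactly $r$ hops from $v$. Let $E_v$ be the set of last edges of the shortest paths from $Z_v$ to $v$ in $G[B_r(v)]$. Define $H:=(V,\bigcup_vE_v)$. In $\tilO(t)$ rounds, each machine learns the edges of $H$ at the nodes it owns.

\begin{lemma}\label{lem:extend}
If every node $x$ knows $d_H(x,\cdot)$, then APSP on $G$ can be solved in $\tilO(t)$ further rounds.
\end{lemma}

\begin{proof}
Consider a shortest path of $G$ that starts at $s$, and an edge $e$ by which it enters a node $y$. Suppose that $\hop(s,y)\ge r$. Then the path visits $Z_v$ before $y$. From its last such visit until $y$ it stays in $B_r(y)$, so $e\in E_y$.

Hence all edges of the path that are missing from $H$ lie in $G[B_r(s)]$, and each maximal subpath in $H$ starts in $B_r(s)$. So $s$ can compute its distances from $G[B_r(s)]$ and the values $d_H(x,\cdot)$ for $x\in B_r(s)$. It collects these over local edges.
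\end{proof}

The \emph{budget} of machine $i$ for a node $v$, and for a node set $C$, is
\[ \mu_i(v):=1+\kappa_H\big(v,B_2(S_i)\big),\qquad \mu_i(C):=\sum_{v\in C}\mu_i(v). \]

\begin{lemma}\label{lem:budget}
If $t\ge\FQ$, then $\mu_i(V)\le5M_i$ for every $i$.
\end{lemma}

\begin{proof}
The terms $1$ sum to $n\le2M_i$. By \eqref{eq:FQ} for the set $B_2(S_i)$, the fans of the nodes outside $B_{t+2}(S_i)$ sum to at most $M_i$. The fan of any other node is at most its degree in $H$. These degrees sum to at most $2\sum_{v\in U}|E_v|$, where $U:=B_{t+3}(S_i)$.

Let $S'$ be the set of nodes exactly $t+1$ hops from $U$. For $v\in U$ we have $B_t(U)\subseteq B_{r-1}(v)$, so every path from $v$ to $Z_v$ meets $S'$. By Observation~\ref{obs:last}, $|E_v|\le\kappa_G(v,Z_v)\le\kappa_G(v,S')$. The set $B_t(S')$ is disjoint from $U$ and is contained in $B_{3t+4}(S_i)$. So \eqref{eq:FQ} for $S'$ gives $\sum_{v\in U}|E_v|\le M_i$.
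\end{proof}

\section{Upper Bound for Exact APSP}\label{sec:upper}

We now compute all distances in $H$ and prove Theorem~\ref{thm:upper}.

\begin{algorithm}[H]
\caption{\texttt{Universal-APSP}}\label{alg:main}
\begin{algorithmic}
\For{$t=1,2,4,\dots$ until a guess is not rejected} \Comment{\textit{any overload rejects the guess}}
\State build the machines and the graph $H$ \Comment{\textit{Section~\ref{sec:machines}}}
\State split $H$ recursively with \texttt{Find-Separator} \Comment{\textit{Section~\ref{sec:separators}}}
\State collect the shortest paths from each separator \Comment{\textit{Section~\ref{sec:collect}}}
\State run \texttt{Deliver-Distances} \Comment{\textit{Section~\ref{sec:deliver}}}
\State extend the distances from $H$ to $G$ \Comment{\textit{Lemma~\ref{lem:extend}}}
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{parts} of depth $0$ are the components of $H$. For each part $C$ we choose a separator $Y_C\subseteq C$. The components of $H[C]-Y_C$ are the \emph{children} of $C$, and they are parts of the next depth.

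Call a subroutine \emph{efficient} if it takes $\polylog n$ supersteps and causes no overload when $t\ge\FQ$. We always treat the parts of one depth simultaneously. They are disjoint, so by Lemma~\ref{lem:budget} machine $i$ may handle $\tilO(\mu_i(C))$ words for each part $C$. It may handle $\tilO(n)$ further words in total.

\subsection{Finding Separators}\label{sec:separators}

A spanning subgraph $F'$ of $F$ is a \emph{$c$-certificate} if the following holds: for every edge $uv$ of $F$ and every set $X$ of fewer than $c$ other nodes, $u$ and $v$ are connected in $F'-X$. A $c$-certificate of the union of $c$-certificates of $F_1$ and $F_2$ is a $c$-certificate of $F_1\cup F_2$. A minimal $c$-certificate has no $(c+1)$-connected subgraph, since any edge of such a subgraph could be removed. By Fact~\ref{fct:mader}, it has at most $2c\,|V(F)|$ edges.

Fix a part $C$ and a graph $\Gamma$ on $C$. A component of $\Gamma-X$ is \emph{large} if it has more than $|C|/2$ nodes. The set $X$ is \emph{balanced} if $\Gamma-X$ has no large component. It \emph{cuts off} $v$ if $v\notin X$ and the component of $v$ in $\Gamma-X$ is not large.

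\begin{algorithm}[H]
\caption{\texttt{Find-Separator}$(C)$}
\begin{algorithmic}
\State $U_1\gets C$;\quad $\Gamma\gets(C,\emptyset)$
\For{$c=1,2,4,\dots$} \Comment{\textit{stage $c$}}
\State add to $\Gamma$ a $4c$-certificate of $H[U_c]$ with at most $8c|U_c|$ edges
\If{$\Gamma$ has a balanced set of at most $2c$ nodes}
\State $Y_C\gets$ a smallest balanced set of $\Gamma$;\quad \textbf{stop}
\EndIf
\State $U_{2c}\gets\{v\in U_c:\text{no set of fewer than $2c$ nodes cuts off $v$ in }\Gamma\}$ \Comment{\textit{the others are dropped}}
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm stops at the latest when $2c\ge|C|$. From now on $b$ denotes a power of two, and $U_b:=\emptyset$ beyond the last stage. The \emph{level} $\ell(v)=\ell_C(v)$ is the largest $b$ with $v\in U_b$.

\begin{lemma}\label{lem:separator}
The following hold for every part $C$.
\begin{enumerate}[(a)]
\item Every child of $C$ has at most $|C|/2$ nodes.
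\item No set of fewer than $b$ other nodes separates two nodes of $U_b$ in $H[C]$. If $b\ge2$, every node of $U_b$ has degree at least $b$ in $H$.
\item Every $v\in C$ satisfies $\kappa_{H[C]}(v,Y_C)\le4\ell(v)$ and has at most $2\ell(v)$ neighbors of higher level in $H[C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $O\subseteq C$, let $\partial O$ be the set of nodes of $C\setminus O$ that have an $H$-neighbor in $O$. We show by induction on the stages that every dropped node $z$ has a \emph{pocket}. This is a set $O_z\ni z$ with
\[ |O_z|\le|C|/2,\qquad |\partial O_z|<2\ell(z),\qquad O_z\cap U_{2\ell(z)}=\emptyset. \]
Consider stage $c$, after the certificate has been added. Call $X\subseteq C$ \emph{reduced} if $|X\cap O_z|\le|\partial O_z|$ for all $z\in C\setminus U_c$.

\medskip\noindent\emph{Claim 1. If $X$ is reduced and $|X|<4c$, then $\Gamma-X$ and $H[C]-X$ have the same components.}

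Let $zy$ be an edge of $H[C]-X$. If both ends are in $U_c$, the certificate of stage $c$ connects them in $\Gamma-X$. Otherwise let $z$ be an end that was dropped first, so that $z,y\in U_{\ell(z)}$. The set $X':=(X\cap O_z)\cup(\partial O_z\setminus\{y\})$ has fewer than $4\ell(z)$ nodes and contains neither end. So the certificate of stage $\ell(z)$ has a path from $z$ to $y$ that avoids $X'$. This path can leave $O_z$ only by reaching $y$. It therefore avoids $X$, which proves the claim.

\medskip\noindent\emph{Claim 2. If $X$ is not reduced, there is a set $X^*$ with $|X^*|<|X|$ such that any large component of $\Gamma-X^*$ lies in a component of $\Gamma-X$.}

Take $z$ with $|X\cap O_z|>|\partial O_z|$ and let $X^*:=(X\setminus O_z)\cup\partial O_z$. A component of $\Gamma-X^*$ is contained in $O_z$ or disjoint from it. A large one is disjoint from it, and hence avoids $X$. This proves the claim.

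\medskip
Now suppose that $v$ is dropped in stage $c$. Let $X$ be a smallest set that cuts off $v$, so $|X|<2c$. Assume that $X$ is not reduced, and take $X^*$ from Claim 2. Since $|X^*\cup\{v\}|<2c$ and the algorithm did not stop, $\Gamma-(X^*\cup\{v\})$ has a large component $K$. By Claim 2, $K$ lies in a large component of $\Gamma-X$. The node $v$ lies in another component of $\Gamma-X$, so it has no $\Gamma$-neighbor in $K$. Then $K$ is also a component of $\Gamma-(X^*\setminus\{v\})$. So the smaller set $X^*\setminus\{v\}$ cuts off $v$, a contradiction.

Thus $X$ is reduced. Let $O_v$ be the component of $v$ in $\Gamma-X$. Claim 1 gives $\partial O_v\subseteq X$. All nodes of $O_v$ are cut off by $X$, so none is in $U_{2c}$. Hence $O_v$ is a pocket, and the induction is complete.

(a) In the last stage, $Y_C$ is reduced by Claim 2. By Claim 1 it is also balanced in $H[C]$.

(b) For $b=1$ this holds because $H[C]$ is connected. For $b\ge2$, consider $\Gamma$ in stage $b/2$. After fewer than $b$ nodes are removed, all remaining nodes of $U_b$ lie in the unique large component. The degree bound follows because the neighbors of a node cut it off.

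(c) If $v$ is in the set $U_c$ of the last stage, then $|Y_C|\le2\ell(v)$ and no node has a higher level. Otherwise every path in $H[C]$ from $v$ to $Y_C\setminus\{v\}$ meets $\partial O_v\cup((Y_C\cap O_v)\setminus\{v\})$. This set has fewer than $4\ell(v)$ nodes because $Y_C$ is reduced. All neighbors of higher level lie in $\partial O_v$.
\end{proof}

By (a), there are $O(\log n)$ depths. The next lemma turns levels into budgets. Machine $i$ is \emph{$b$-attached} to $C$ if it owns a node of $U_b$, or if $H$ contains $b$ disjoint paths from $B_1(S_i)$ to $U_b$. Let
\[ \cost_C(b):=\sum_{v\in C}\min\big(b,\ell_C(v)\big). \]

\begin{lemma}\label{lem:attached}
If machine $i$ is $b$-attached to $C$, then $\min(b,\ell_C(v))\le\mu_i(v)$ for all $v\in C$. In particular, $\cost_C(b)\le\mu_i(C)$.
\end{lemma}

\begin{proof}
Let $a:=\min(b,\ell(v))$. We may assume $a\ge2$. If $v\in B_1(S_i)$, its edges form a fan to $B_2(S_i)$, and Lemma~\ref{lem:separator}(b) gives at least $a$ of them. Otherwise let $X\not\ni v$ have fewer than $a$ nodes. By Menger's theorem it suffices to show that $v$ reaches $B_1(S_i)$ in $H-X$.

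Suppose that $i$ owns $u\in U_b$. Since $u,v\in U_a$, some path from $v$ to $u$ avoids $X\setminus\{u\}$. Without its last node, it avoids $X$ and ends in $B_1(S_i)$. Suppose instead that there are $b$ disjoint paths from $B_1(S_i)$ to $U_b$. One of them avoids $X$, and its end in $U_b\subseteq U_a$ is connected to $v$ in $H-X$.
\end{proof}

\begin{lemma}\label{lem:hierarchy}
An efficient subroutine computes and publishes all parts, separators and levels.
\end{lemma}

\begin{proof}
To find the parts of the next depth, each machine takes a spanning forest of its edges in $H$ minus all earlier separators. The forests are merged along a binary tree on all machines, keeping a spanning forest after each merge. Each message has $O(n)$ words. The root publishes the components.

In stage $c$ for a part $C$, each machine that owns a node of $U_c$ takes a minimal $4c$-certificate of the edges of $H[U_c]$ at its nodes. These machines merge their certificates along a binary tree, keeping a minimal certificate after each merge. The root receives $\Gamma$ from the root of the previous stage, executes the rest of the stage, and publishes $U_{2c}$ or $Y_C$. If $U_c$ is empty, the previous root continues.

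Each message has $O(\sum_{b\le c}b|U_b|)=O(\cost_C(c))$ words, and the machines of the tree are $c$-attached. The previous root sends only $O(\cost_C(c/2))$ words and is $c/2$-attached. So Lemma~\ref{lem:attached} bounds all loads.
\end{proof}

\subsection{Collecting the Paths from a Separator}\label{sec:collect}

Let $P_C$ be the union of the shortest paths in $H[C]$ from all nodes of $Y_C$ to all nodes of $C$. Since $Y_C\neq\emptyset$, it is a connected graph on $C$.

\begin{lemma}\label{lem:collect}
There is an efficient subroutine after which, for every part $C$, a publicly known machine $i$ knows $P_C$. This machine, the \emph{manager} of $C$, satisfies $|E(P_C)|=O(\log n)\cdot\mu_i(C)$.
\end{lemma}

\begin{proof}
Let $N(C)$ be the set of $H$-neighbors of $C$ outside $C$, and let $Z_C:=N(C)\cup Y_C$. Every node of $Z_C$ lies in $Y_A$ for some part $A\supseteq C$. Take a fan from $v\in C$ to $Z_C$, and end each path at its first node of $Z_C\setminus\{v\}$. The paths that end in $Y_A$ then lie in $H[A]$. So Lemma~\ref{lem:separator}(c) gives
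\begin{equation}\label{eq:ports}
\kappa_H(v,Z_C)\le4\sum_{A\supseteq C}\ell_A(v).
\end{equation}
Choose the part $A\supseteq C$ that maximizes $\sum_{v\in C}\ell_A(v)$. Let the manager $i$ be the owner of a node $u\in C$ that maximizes $\ell_A(u)$. It is $\ell_A(u)$-attached to $A$, so $\ell_A(v)\le\mu_i(v)$ for all $v\in C$. With \eqref{eq:ports} we obtain
\begin{equation}\label{eq:manager}
\sum_{v\in C}\kappa_H(v,Z_C)=O(\log n)\cdot\mu_i(C).
\end{equation}

For $z\in Z_C$ and $v\in C$, let $\pi_C(z,v)$ be the shortest path from $z$ to $v$ in $H[C\cup\{z\}]$. Let $R_C$ consist of the paths $\pi_C(z,v)$ with $z\in N(C)$, together with all edges of $H$ between $C$ and $N(C)$. Two paths to $v$ from different nodes can meet only in $C$, and they then both follow the shortest path in $H[C]$. So Observation~\ref{obs:last} applies to them. Each edge of these paths is the last edge of one of them. Moreover, $v$ has at most $\kappa_H(v,N(C))$ neighbors in $N(C)$. Hence $|E(R_C)|\le2\sum_{v\in C}\kappa_H(v,N(C))$.

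We process the depths from the bottom up. The manager of $C$ receives $R_{C'}$ from the manager of each child $C'$. It also receives all edges of $H$ from $Y_C$ to $Z_C$, which are sent by the owners of $Y_C$. Call the union $J_C$. Since $N(C')\subseteq Z_C$, it has at most $2\sum_{v\in C}\kappa_H(v,Z_C)$ edges.

The graph $J_C$ contains all edges between $C$ and $N(C)$. To see that it contains $\pi_C(z,v)$, split this path at its nodes in $Y_C$. A piece with no node in a child is an edge from $Z_C$ to $Y_C$. Any other piece starts at some $z'\in N(C')$ and runs inside one child $C'$ up to a node $v'$. It may then take one more edge, to $Y_C$. Up to $v'$ it equals $\pi_{C'}(z',v')$, so the whole piece lies in $R_{C'}$.

The manager can therefore compute $R_C$ and $P_C$ as subgraphs of $J_C$. By \eqref{eq:manager}, it can afford to receive $J_C$ and to send $R_C$. The owner $j$ of a node $y\in Y_C$ sends at most $\deg_H(y)\le\mu_j(y)$ edges for $y$.
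\end{proof}

\subsection{Delivering the Distances}\label{sec:deliver}

Fix a part $C$, write $P=P_C$, and consider only machines that own a node of $C$. Machine $i$ has to learn $d_P(s,v)$ for all $s\in S_i\cap C$ and $v\in C$. Let $P^b$ be the graph on $C$ whose edges are those of $P$ that have an end of level at most $b$.

\begin{lemma}\label{lem:low}
The graph $P^b$ has at most $6\cost_C(b)$ edges.
\end{lemma}

\begin{proof}
If the ends of an edge have different levels, charge it to the lower end. Otherwise charge it to an end $v$ for which it is the last edge of a shortest path from $Y_C$ to $v$. Only nodes of level at most $b$ are charged. By Lemma~\ref{lem:separator}(c) and Observation~\ref{obs:last}, a node $v$ is charged at most $2\ell(v)+4\ell(v)$ times.
\end{proof}

Let $S_i^+$ consist of $S_i\cap C$ and its neighbors in $P$. Machine $i$ is \emph{$b$-qualified} if it owns a node of $U_b$, or if $P$ contains $b$ disjoint paths from $S_i^+$ to $U_b$. Every machine is $1$-qualified, and a $2b$-qualified machine is $b$-qualified. The \emph{tier} $b_i$ is the largest $b$ for which $i$ is $b$-qualified. A $b$-qualified machine is $b$-attached, so it can afford to receive $P^b$.

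A machine that knows $P^b$ can decide whether it is $2b$-qualified. Indeed, suppose that it owns no node of $U_{2b}$. Then $P^b$ determines $S_i^+$. Also, every path of $P$ lies in $P^b$ up to its first node of $U_{2b}$.

The next lemma shows that few words describe the distances from a machine to a node of high level.

\begin{lemma}\label{lem:summary}
Let $b\ge b_i$, $u\in U_{2b}$ and $I\subseteq S_i^+$. There is a list of fewer than $2b_i$ pairs $(y,g)\in C\times\{0,\dots,nW\}$ such that
\[ d_P(x,u)=\min_{(y,g)}\big(d_{P^b}(x,y)+g\big)\qquad\text{for all }x\in I. \]
\end{lemma}

\begin{proof}
Machine $i$ is not $2b_i$-qualified. By Menger's theorem, a set $X$ of fewer than $2b_i$ nodes meets all paths of $P$ from $S_i^+$ to $U_{2b_i}$. Take the pairs $(y,d_P(y,u))$ for $y\in X$. No term of the minimum is below $d_P(x,u)$. Now follow the shortest path from $x$ to $u$ up to its first node of $U_{2b_i}$. This prefix lies in $P^{b_i}\subseteq P^b$ and contains some $y\in X$, which gives equality.
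\end{proof}

Call any such list a \emph{summary} of $(I,u)$. A machine that knows $P^b$ and the values $d_P(x,u)$ for $x\in I$ can find a summary by exhaustive search. A machine that knows $P^b$ and $I$ can recover these values from it.

In phase $b$ of the following algorithm, the machines of tier above $b$ are called \emph{finished}, and so are the nodes of $C$ that they own. All nodes of $U_{2b}$ are finished. Hence every edge of $P$ with an unfinished end lies in $P^b$. For an unfinished machine $f$, let $I_f$ be the set of finished nodes in $S_f^+$. We call $f$ a \emph{border machine} if $I_f\ne\emptyset$. The \emph{participants} are the border machines and the machines of tier $b$.

\begin{algorithm}[H]
\caption{\texttt{Deliver-Distances}$(C)$}
\begin{algorithmic}
\For{$b=1,2,4,\dots$ up to $n$}
\State the manager sends $P^b$ to all $b$-qualified machines
\State these machines publish whether they are $2b$-qualified
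\EndFor
\For{each tier $b$ that occurs, in decreasing order} \Comment{\textit{phase $b$}}
\State the border machines publish their names
\State each border machine $f$ obtains $P^b$ and $d_P(x,\cdot)$ for all $x\in I_f$ \Comment{\textit{over local edges}}
\State assign each $u\in U_{2b}$ to a participant $h(u)$
\State each border machine $f$ sends a summary of $(I_f,u)$ to $h(u)$, for all $u\in U_{2b}$
\State each $h(u)$ computes $d_P(s,u)$ for all unfinished nodes $s$ by \eqref{eq:holder}
\State each $h(u)$ sends a summary of $(S_i\cap C,u)$ to every machine $i$ of tier $b$
\State the machines of tier $b$ compute their distances by \eqref{eq:final}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:deliver}
The assignments $h$ can be chosen deterministically so that \texttt{Deliver-Distances} is efficient. Afterwards each machine $i$ knows $d_P(s,v)$ for all $s\in S_i\cap C$ and $v\in C$.
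\end{lemma}

\begin{proof}
Assume inductively that the finished machines know their distances when phase $b$ starts. They also know $P^b$. A border machine $f$ is adjacent to the owners of $I_f$, so it can obtain the stated data from them. Thus all participants know $P^b$, and with it all sets $I_f$.

Let $s$ be unfinished and let $u\in U_{2b}$. Let $x$ be the first finished node on the shortest path from $s$ to $u$ in $P$. Then $x\in I_f$, where $f$ owns the predecessor of $x$. The path up to $x$ lies in $P^b$. Therefore
\begin{equation}\label{eq:holder}
d_P(s,u)=\min_f\,\min_{x\in I_f}\big(d_{P^b}(s,x)+d_P(x,u)\big),
\end{equation}
and $h(u)$ can evaluate this from the summaries. A shortest path from $s$ to any $v\in C$ either avoids $U_{2b}$, or lies in $P^b$ after its last node of $U_{2b}$. So
\begin{equation}\label{eq:final}
d_P(s,v)=\min\Big(d_{P^b}(s,v),\ \min_{u\in U_{2b}}\big(d_P(s,u)+d_{P^b}(u,v)\big)\Big).
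\end{equation}
This proves correctness.

We turn to the loads. At each depth there are at most $n$ pairs of a machine and a part that it meets, so only $\tilO(n)$ words are published. The first loop is efficient by Lemmas~\ref{lem:attached}, \ref{lem:collect} and~\ref{lem:low}. In phase $b$, the summaries that concern the nodes of a participant $i$ have $O(b_i|U_{2b}|)$ words in total, and
\begin{equation}\label{eq:share}
b_i|U_{2b}|\le\cost_C(b_i)\le\mu_i(C).
\end{equation}

It remains to bound the cost of serving as $h(u)$. This is $O(\sigma_C)$ words for each $u$, where $\sigma_C$ is the sum of the tiers of the participants. By the definition of tiers and Lemma~\ref{lem:separator}(b), we have $b_i\le|B_1(S_i)|$. Hence $\sigma_C\le\sigma:=\sum_i|B_1(S_i)|=O(n\log n)$.

Suppose that each $u$, in every part of the current depth, independently picks participant $i$ with probability $b_i/\sigma_C$. Let $X_i$ be the sum of $\sigma_C$ over the nodes that pick $i$. By \eqref{eq:share}, $\mathbb E[X_i]\le\mu_i(V)$. By Fact~\ref{fct:chernoff} and a union bound, some assignment satisfies $X_i\le6\,\mathbb E[X_i]+\sigma\log(2n)$ for all $i$. This condition depends only on public data. So all machines can choose the lexicographically first such assignment without communication.
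\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that a guess is not rejected. Let $s$ and $v$ be connected in $H$, and let $C$ be the deepest part that contains their shortest path in $H$. This path meets $Y_C$, since it would otherwise lie in a child. It therefore consists of two shortest paths of $H[C]$ that start in $Y_C$, and so it lies in $P_C$. Hence $d_H(s,v)$ is the minimum of $d_{P_C}(s,v)$ over the parts that contain both nodes. If there is no such part, it is infinite.

By Lemma~\ref{lem:deliver}, the owner of $s$ knows these values. It passes them to $s$ over local edges, and Lemma~\ref{lem:extend} gives the distances in $G$.

By Lemmas~\ref{lem:hierarchy}, \ref{lem:collect} and~\ref{lem:deliver}, no guess $t\ge\FQ$ is rejected. So all guesses satisfy $t\le2\FQ\le2\lceil\sqrt n\rceil$. There are $O(\log n)$ of them, and by Lemma~\ref{lem:superstep} each takes $\tilO(t+\FQ)=\tilO(\FQ)$ rounds.
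\end{proof}

\section{Lower Bound for APSP}\label{sec:lower}

We begin with the counting argument. We then turn a large sum of fans into highly connected subgraphs, and these into disjoint forests. Throughout, $L:=\lceil\log n\rceil$.

\begin{lemma}\label{lem:info}
Suppose that $2^h$ inputs on $G$ agree on the initial knowledge of all nodes in $B_\rho(S)$, and that no output of the nodes of $S$ is correct for two of them. An algorithm that succeeds on each of them with probability at least $2/3$ needs $\Omega\big(\min\big(\rho,\frac{h-1}{|B_\rho(S)|L^2}\big)\big)$ rounds.
\end{lemma}

\begin{proof}
Suppose that it takes $\tau\le\rho$ rounds. Fix the random bits so that it succeeds on at least $2^{h-1}$ inputs. By induction on $j$, the states of the nodes in $B_{\rho-j}(S)$ after round $j$ are determined by the global messages delivered to $B_\rho(S)$. The record of these messages has $2^{O(\tau|B_\rho(S)|L^2)}$ possible values. It determines the output of $S$, so it differs between any two successful inputs.
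\end{proof}

\subsection{From Fans to Highly Connected Subgraphs}

\begin{lemma}\label{lem:pieces}
Let $t\ge1$, $K:=\sum_{v\notin B_t(S)}\kappa_G(v,S)>0$ and $V_{\mathrm{far}}:=V\setminus B_{t-1}(S)$. One of the following holds.
\begin{enumerate}[(i)]
\item $|V_{\mathrm{far}}|=\Omega(K/L^{12})$.
\item For some $k\ge L^{10}$, the graph $G[V_{\mathrm{far}}]$ has disjoint $k$-connected subgraphs $Q_1,\dots,Q_a$ with $k\sum_i|Q_i|=\Omega(K/L^2)$. Each $Q_i$ is joined to $S$ by at least $k/4$ disjoint paths of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each $v\notin B_t(S)$ contribute the first edges of a maximum fan to $S$. These edges form a subgraph $F$ of $G[V_{\mathrm{far}}]$ with at least $K/2$ edges. For a power of two $c$, let $F_c$ be the largest subgraph of $F$ with minimum degree at least $c$, and let $N_c$ be its number of nodes. We obtain $F_{2c}$ from $F_c$ by repeatedly deleting nodes of degree below $2c$. Hence $K/2\le\sum_c2cN_c$, and some $c$ has $cN_c\ge K/(4L)$. Let $k:=\lfloor c/(16L)\rfloor$. If $k<L^{10}$, then $N_c=\Omega(K/L^{12})$ and (i) holds.

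Otherwise we partition the nodes of $F_c$, starting with a single class. Suppose that a class $Q$ has more than $k$ nodes and $F[Q]$ is not $k$-connected. Take a separating set $X$ with $|X|<k$ and a smallest component $O$ of $F[Q]-X$. Split $Q$ into $O$ and $Q\setminus O$. This cuts at most $k|O|$ edges, and $|O|\le|Q|/2$. So the whole process cuts at most $kLN_c$ edges.

A node whose final class has at most $k$ nodes has lost at least $c/2$ edges. There are at most $4kLN_c/c\le N_c/4$ such nodes. The other classes induce $k$-connected subgraphs $Q_i$ of $F$, and $k\sum_i|Q_i|\ge3kN_c/4=\Omega(K/L^2)$.

Finally, suppose that a set $X$ of fewer than $k/4$ nodes meets all paths from $Q_i$ to $S$. Then each node of $Q_i$ outside $X$ contributed at most $|X|$ edges to $F$. At most $|X||Q_i|$ edges of $Q_i$ have an end in $X$. So $Q_i$ has at most $2|X||Q_i|<k|Q_i|/2$ edges, although its minimum degree is at least $k$. Hence there is no such $X$, and Menger's theorem gives the paths.
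\end{proof}

\subsection{Packing Disjoint Forests}

We need each $Q_i$ for two purposes: to keep every forest connected inside $Q_i$, and to let the forests enter and leave it. We divide its nodes at random between these roles. The following form of the layering argument of~\cite{CGK14} shows that both purposes are still served.

\begin{lemma}\label{lem:sprinkle}
Let $J$ be a set of at most $n$ elements and let $Z$ be a finite set. Suppose we are given \emph{links}, each of which joins two elements of $J$ and has a \emph{support} of at most two elements of $Z$. Suppose that every partition of $J$ into two nonempty classes is crossed by at least $q$ links with pairwise disjoint supports. Sample the elements of $Z$ independently, each with probability at least $1/6$. Then the links whose supports are fully sampled connect $J$ with probability at least $1-nL\,e^{-q/(36L^2)}$.
\end{lemma}

\begin{proof}
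We may assume that the sample contains the union of $L$ independent samples of rate $1/(6L)$. Reveal them one at a time. While $J$ is not connected, each current component is left by $q$ links with disjoint supports. The next sample contains none of these supports with probability at most $e^{-q/(36L^2)}$. If this happens to no component, the number of components at least halves. A union bound over at most $n$ components in each of $L$ steps completes the proof.
\end{proof}

\begin{lemma}\label{lem:packing}
In case (ii) of Lemma~\ref{lem:pieces}, there are pairwise disjoint node sets $T_1,\dots,T_p$ and $V^*\subseteq V_{\mathrm{far}}$ with $p\,|V^*|=\Omega(K/L^{11})$ and the following properties. Every component of every $G[T_j]$ meets $S$. Every node of $V^*$ has a neighbor in every $T_j$.
\end{lemma}

\begin{proof}
By Fact~\ref{fct:cds}, each $Q_i$ has $\Omega(k/L^5)$ disjoint connected dominating sets. For a suitable $p=\Theta(k/L^9)$, arrange some of them into $p$ \emph{bundles} of $L^4$ sets each. Independently make each node of $\bigcup_iQ_i$ a \emph{leaf}, a \emph{port}, \emph{red} or \emph{blue}, with probabilities $\frac13,\frac13,\frac16,\frac16$. Let $V^*$ be the set of leaves. Let $D_{ij}$ be the set of red and blue nodes in bundle $j$ of $Q_i$. Each of the following three events has probability $1-o(1)$.

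\medskip\noindent\emph{Event 1: $|V^*|\ge\frac16\sum_i|Q_i|$.} This follows from Chebyshev's inequality.

\medskip\noindent\emph{Event 2: every $D_{ij}$ is a connected dominating set of $Q_i$.}
Let $J$ be the set of red nodes of one bundle. The closed neighborhood of any node of $Q_i$ contains at least $L^4$ nodes of the bundle. So $J$ dominates $Q_i$, except with probability $n(5/6)^{L^4}$. Condition on such a $J$. The other nodes of the bundle are then blue independently with probability $1/5$.

Let a link be a path in $Q_i$ between two nodes of $J$ that has at most two inner nodes, all in the bundle. Its support is the set of its inner nodes that are not red. Split $J$ into nonempty classes $J'$ and $J''$, and let $D'$ be one of the $L^4$ sets of the bundle. The closed neighborhoods of $J'$ and $J''$ cover $D'$, and both meet $D'$ because $D'$ is dominating. As $D'$ is connected, it has a node of the first neighborhood that is equal or adjacent to one of its nodes in the second. This gives a crossing link with support in $D'$.

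By Lemma~\ref{lem:sprinkle}, $J$ is connected within $D_{ij}$, except with probability $nL\,e^{-L^2/36}$. Every blue node has a neighbor in $J$, so $D_{ij}$ is then connected. There are at most $n$ bundles, and a union bound applies.

\medskip
For the third event, we construct a graph $G^*$ from $G$. Delete all nodes of $\bigcup_iQ_i$ except the ports. For each $i$, add a \emph{terminal} $q_i$ adjacent to the ports of $Q_i$. Add one more terminal $q_0$ adjacent to all nodes of $Q_0:=S$.

\medskip\noindent\emph{Event 3: no set $X\subseteq V$ with $|X|<k/L^4$ separates two terminals in $G^*$.}
Fix $X$. Let a link between $q_i$ and $q_{i'}$ be a path of $G-X$ from $Q_i$ to $Q_{i'}$ with no inner node in $Q_0\cup\dots\cup Q_a$. Its support is the set of its ends outside $S$. If these ends are ports, the link connects its terminals in $G^*-X$.

Given a partition of the terminals, pick $q_i$ outside the class of $q_0$. At least $k/8$ of the disjoint paths from $Q_i$ to $S$ avoid $X$, and each of them contains a crossing link. By Lemma~\ref{lem:sprinkle}, $X$ separates two terminals with probability at most $nL\,e^{-k/(288L^2)}$. There are only $e^{O(k/L^3)}$ sets $X$, so a union bound applies.

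\medskip
Fix an outcome in which all three events occur. By Fact~\ref{fct:steiner}, $G^*$ contains $\Omega(k/L^5)\ge p$ trees that each contain all terminals and pairwise share no other node. Let $T_j$ consist of the non-terminals of the $j$-th tree and the sets $D_{1j},\dots,D_{aj}$. The sets $T_j$ and $V^*$ are pairwise disjoint.

For $i\ge1$, every neighbor of $q_i$ is a port of $Q_i$, so it is adjacent in $G$ to the connected set $D_{ij}$. Thus $D_{ij}$ can take the place of $q_i$ in the tree. All neighbors of $q_0$ lie in $S$, so every component of $G[T_j]$ meets $S$. Every leaf of $Q_i$ has a neighbor in $D_{ij}$. Finally, $p\,|V^*|=\Omega(k\sum_i|Q_i|/L^9)=\Omega(K/L^{11})$.
\end{proof}

\subsection{Encoding Bits in Distances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\FQ\ge\log^{15}n$. Let $t:=\FQ-1$. Some set $S$ violates \eqref{eq:FQ}, so in Lemma~\ref{lem:pieces} we have $K>t\,|B_t(S)|$. We construct $2^h$ inputs, with $h=\Omega(K/L^{12})$, such that no output of $S$ is correct for two of them.

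The inputs differ only in the weights of edges with an end in $V_{\mathrm{far}}$ or, for approximate APSP, in the identifiers of $V_{\mathrm{far}}$. They therefore look the same to $B_{t-2}(S)$. Lemma~\ref{lem:info} with $\rho=t-2$ then gives a lower bound of $\Omega(t/L^{14})$, which implies the theorem for large $n$.

\medskip\noindent\emph{Case (i).}
Fix $s\in S$ and a spanning tree of $G$ rooted at $s$. Give all other edges weight $3n^2$.

For exact APSP, give the edge from each node of $V_{\mathrm{far}}$ to its parent weight $1$ or $2$, and give the other tree edges weight $1$. The distances from $s$ are tree distances, so they reveal all $|V_{\mathrm{far}}|$ choices.

For approximate APSP, order the nodes by their depth in the tree. Take a prefix that contains exactly $\lfloor|V_{\mathrm{far}}|/2\rfloor$ nodes of $V_{\mathrm{far}}$. Give the tree edges inside the prefix weight $1$, and the other tree edges weight $3n^2$. The nodes of the prefix are at distance less than $n$ from $s$, and all others are at distance at least $3n^2$. Pair the nodes of $V_{\mathrm{far}}$ in the prefix with distinct nodes of $V_{\mathrm{far}}$ outside it. For each pair, choose whether to swap the two identifiers. The output of $s$ reveals all these choices.

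\medskip\noindent\emph{Case (ii).}
Take the sets of Lemma~\ref{lem:packing}. For each $v\in V^*$ and $j\le p$, fix an edge $e_{vj}$ from $v$ to $T_j$. Fix also a node $s_{vj}\in S$ in the component of $G[T_j]$ that this edge enters. Give weight $1$ to all edges of the graphs $G[T_j]$. Give each $e_{vj}$ weight $n^2$ or $3n^2$. Give all other edges weight $3n^2$.

If $w(e_{vj})=n^2$, then $d_G(s_{vj},v)\le n^2+n$. Conversely, consider a path from $s_{vj}$ to $v$ of weight below $3n^2$. It has at most two edges of weight $n^2$. These are exactly its edges that enter or leave $V^*$, so their number is odd. Hence it has one such edge, its last. Before that edge it stays in $T_j$, so this edge is $e_{vj}$.

It follows that $d_G(s_{vj},v)\ge3n^2$ whenever $w(e_{vj})=3n^2$. For constant $\alpha<3$ and large $n$ we have $\alpha(n^2+n)<3n^2$. So even an $\alpha$-approximate output of $S$ reveals all $p\,|V^*|$ choices.
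\end{proof}

\appendix

\section{Results Used from the Literature}\label{apx:facts}

\begin{fact}[{\cite[Theorem 1]{CHLS24}}]\label{fct:broadcast}
Any $k$ words, each initially held by an arbitrary node, can be made known to all nodes deterministically in $\tilO(\NQ_k)$ rounds of the hybrid model.
\end{fact}

We use this with $k=\tilO(n)$. The definition gives $\NQ_{an}\le a\,\NQ_n$ for every integer $a\ge1$. The nodes can count the words and detect termination along a binary tree on the identifiers.

\begin{fact}[\cite{RG20}]\label{fct:decomposition}
Using only local edges, a deterministic algorithm partitions any $n$-node graph in $\polylog n$ rounds into clusters of diameter $O(\log n)$. The clusters receive $O(\log n)$ colors, and adjacent clusters have different colors.
\end{fact}

\begin{fact}[\cite{Mad72}]\label{fct:mader}
For every integer $c\ge1$, a graph of average degree at least $4c$ has a $(c+1)$-connected subgraph.
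\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{CGK14}}]\label{fct:cds}
The nodes of a $k$-connected graph with at most $n$ nodes can be partitioned into $\Omega(k/\log^5n)$ connected dominating sets.
\end{fact}

\begin{fact}[{\cite{CS07}; see also \cite[Section 3]{CK09}}]\label{fct:steiner}
Let a graph have between $2$ and $n$ pairwise non-adjacent terminals, no two of which can be separated by deleting fewer than $k$ non-terminals. Then it has $\lfloor\Omega(k/\log n)\rfloor$ trees that each contain all terminals and pairwise share no non-terminal.
\end{fact}

\begin{fact}[Chernoff bound]\label{fct:chernoff}
If $X$ is a sum of independent random variables in $[0,\sigma]$ and $R\ge6\,\mathbb E[X]$, then $\mathbb P(X\ge R)\le2^{-R/\sigma}$.
\end{fact}

\section{Properties of Fan Quality}\label{apx:FQ}

\begin{proof}[Proof of Proposition~\ref{prop:FQ}]
Inequality \eqref{eq:FQ} is trivial for $S=\emptyset$, so let $S\ne\emptyset$. Every node outside $S$ then has a fan of size at least $1$. For $t=\FQ$ and $S=\{v\}$, this gives $n\le(t+1)|B_t(v)|$. Hence $\NQ_n\le\FQ+1$.

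A path from $v\notin B_t(S)$ to $S$ has at least $t+1$ nodes in $B_t(S)$. So $\kappa_G(v,S)\le|B_t(S)|/t$, and \eqref{eq:FQ} holds for $t=\lceil\sqrt n\rceil$. The left side of \eqref{eq:FQ} is at most the degree sum $2m$, and it is zero for $t=D$. So \eqref{eq:FQ} also holds for $t=\NQ_{2m}$.

The graph $G_{q,j}$ has $n=q^2$, $m=\Theta(q^3)$ and $D=\Theta(q)$. For $1\le t\le q$, every ball of radius $t$ has between $tq/2$ and $3tq$ nodes. This gives the values of $\NQ_n$ and $\NQ_m$.

If $v\notin B_1(S)$, every path from $v$ to $S$ leaves the clique of $v$, so $\kappa_G(v,S)\le2j$. Thus \eqref{eq:FQ} holds whenever $2\sqrt{jq}\le t\le q$. Together with $\FQ\le q$, this gives $\FQ=O(\sqrt{jq})$. Conversely, let $S$ be the first clique, so that $\kappa_G(v,S)\ge j$ for all $v\notin S$. If $t+1\le\sqrt{jq}/2$, then $|B_t(S)|\le(t+1)q\le q^2/2$. The left side of \eqref{eq:FQ} is then at least $jq^2/2$, and the right side is at most $jq^2/4$. Hence $\FQ=\Theta(\sqrt{jq})$.
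\end{proof}

\end{document}
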